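# Balanced Allocation under Arbitrary Linear Constraints: Relative Error in Nearly Linear Time for Polynomially Bounded Inputs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Requirements that an allocation be balanced compare one part of the allocation with another. They therefore fall outside the packing and covering programs for which fast relative-error algorithms are known. We consider arbitrary linear inequalities in nonnegative variables, written with nonnegative coefficients on both sides.

For a system of size $N$ with coefficients at most $W$, we give a deterministic algorithm that uses $O(N\epsilon^{-2}\log^2(NW/\epsilon))$ arithmetic operations. It either proves that there is no solution with entries at most $W$, or satisfies every inequality up to a factor $1+\epsilon$ and an additive $1/W$. Its output can be reconstructed locally from $\tilde O(\epsilon^{-2})$ numbers per constraint.

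When the inequalities are side constraints of a min-cost flow problem with polynomially bounded integer data, we obtain the same guarantee in almost linear time for fixed $\epsilon$, while meeting demands and capacities exactly.

## 1. INTRODUCTION

In guaranteed delivery, a publisher divides a supply of impressions among contracts, each of which targets a bucket of users. Alaei, Kumar, Malekian, and Vee [2] asked for an allocation that is balanced within each bucket and can be stored succinctly. They reduced the problem to min-cost flow. To store the flow, they repeatedly raise node heights until the inflow and outflow of each contract agree within a factor $1+\epsilon$. If the input has slack of order $\epsilon$, a rescaling then restores feasibility.

**Motivation.** Suppose that inventory is oversold, so the number of impressions a contract will receive is not known in advance. An advertiser may still ask that 45% to 55% of whatever is delivered go to women, and that at least 20% go to Californians. These requirements have variables on both sides. They are not flow constraints, and they are not packing or covering constraints.

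We ask how much of the approach of [2] survives without the network. Can a monotone process balance the two sides of *any* collection of linear constraints within $1+\epsilon$? Can it do so in nearly linear time, and store information only for the constraints?

**Our contributions.** We answer these questions positively. Below, $N$ is the size of the system, $W$ bounds its coefficients and the entries of the solution sought, and $\tilde O$ hides factors polylogarithmic in $NW/\epsilon$.

(1) *Arbitrary linear constraints* (Theorem 5). With $\tilde O(N/\epsilon^2)$ operations we either certify that $Ax\le b$ has no solution in $[0,W]^n$, or find $x\ge0$ with
$$Ax-b\ \le\ \epsilon\,(|A|x+|b|)+1/W .$$
There is no restriction on the signs in $A$ and $b$, and no polynomial dependence on a width or condition number.

(2) *Reconstruction* (Theorem 6). The solution is determined by $\tilde O(\epsilon^{-2})$ numbers per constraint. Each variable can be recomputed from the records of the constraints that contain it and one shared record.

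(3) *Feasible solutions* (Section 5). We obtain exactly feasible points for systems with relative slack $\epsilon$ and bounded range, and $(1+\epsilon)$-approximations for layered programs of bounded depth. We also approximately solve the allocation problem above, with a plan that stores nothing per impression.

(4) *Flows* (Theorem 13). Take a network with $m$ arcs and polynomially bounded integer data, and add side constraints of size $N$. With $(m+N)^{1+o(1)}\epsilon^{-3}$ operations we meet demands and capacities exactly, match any attainable cost up to $1/W$, and satisfy the side constraints as in (1).

The guarantee in (1) is a backward error: $x$ solves a slightly perturbed system. It says little about a constraint whose purpose is to control a tiny difference between two large quantities. This is the reason for (3) and (4). We also show that replacing $\log W$ by a polynomial in $\log\log W$ would solve mean-payoff games in polynomial time (Theorem 14).

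**Related work.** There are three relevant lines of work.

The first concerns compact allocation plans. Besides [2], plans based on one weight per contract appear in [18, 1]. Trabelsi [17] certifies maximum flows by rounded potentials. Van den Brand, Song, and Weng [7] recover the flow on an edge from a transcript of their algorithm, and our reconstruction uses the same idea.

The second is approximate linear programming. Multiplicative weights handle arbitrary signs, but their running time is polynomial in the width [15, 4]. Width-independent algorithms began with Luby and Nisan [13] for packing and covering. Young [20, 21] treated mixed packing and covering, reaching $\tilde O(N/\epsilon^2)$ time with no dependence on $W$, and gave a separate algorithm for facility location. The dependence on $\epsilon$ has been improved for pure packing [3].

We borrow from [13, 20, 21] the monotone multiplicative increments and the lazily updated exponential weights. What is new is to apply the weights to the *ratio* of two growing sums, with a nonconvex potential, and to let the constant term grow as a variable. To our knowledge, no nearly linear time relative-error algorithm was known for arbitrary signs. The error measure is that of Oettli and Prager [14].

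The third is network flow. Min-cost flow is solvable in almost linear time [10, 6], and a recent preprint obtains nearly linear expected time [19]. For multicommodity flow, whose side constraints are of packing type, fast approximations are known [8, 12]. With equal-flow side constraints, the exact problem is as hard as linear programming [11]. Section 6 uses the $\ell_1$ interior point approach of [10], with a different potential, and the data structure of [9].

## 2. PRELIMINARIES

A *system* in variables $x\in\mathbb R^n_{\ge0}$ is a list of *rows*
$$\mathsf{out}_h(x)\le \mathsf{in}_h(x),$$
where both sides are affine functions whose coefficients, including the constant terms, are nonnegative. Any $Ax\le b$ takes this form after moving the negative terms across. The *size* $N$ counts the variables, rows, and nonzero coefficients. Throughout, $W\ge2$ bounds the coefficients and $0<\epsilon\le 1/2$. Running times count arithmetic operations.

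The following definitions extend the two corresponding notions of [2].

**DEFINITION 1.** *A point $x\ge0$ is $(\epsilon,\tau)$-feasible if $\mathsf{out}_h(x)\le(1+\epsilon)\,\mathsf{in}_h(x)+\tau$ for every $h$.*

**DEFINITION 2.** *A point $x\ge0$ is $\epsilon$-robust if $(1+\epsilon)\,\mathsf{out}_h(x)\le\mathsf{in}_h(x)$ for every $h$.*

For a system derived from $Ax\le b$, an $(\epsilon,\tau)$-feasible point satisfies $Ax-b\le\epsilon(|A|x+|b|)+\tau$. We write
$$K=\epsilon^{-2}\,\log(NW/\epsilon)\,\log\big(N\log(W)/\epsilon\big).$$

## 3. ARBITRARY LINEAR CONSTRAINTS

We first make the system homogeneous. Rename the variables $z_1,\dots,z_n$, multiply every constant term by a new variable $z_0$, and add the *bound rows* $z_j\le Wz_0$. The result is a system $Pz\le Qz$ with $r$ rows and with entries in $[0,W]$.

We pad both sides of each row by one:
$$a_h=1+(Pz)_h,\qquad b_h=1+(Qz)_h .$$
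When $z$ is tiny, the padding makes every row nearly balanced. When $z_0$ is large, the padding is negligible. The algorithm moves from the first situation to the second, only ever increasing variables, and keeps every ratio $a_h/b_h$ below $1+\epsilon$.

The parameters are
$$\theta=\frac\epsilon4,\qquad \Lambda=\ln\big(4(n+1)W^3\big),\qquad k=\Big\lceil\frac2\theta\ln\frac{2r\Lambda}\theta\Big\rceil,\qquad \delta=\frac\theta{4k}.$$
Note that $e^{3\theta}\le1+\epsilon$. Also,
$$e^{k\theta}\ \ge\ \frac{2r\Lambda}{\theta}\Big(1+\frac{k\theta}2\Big)\ \ge\ r(1+k\Lambda). \tag{1}$$

Let $\bar a_h$ and $\bar b_h$ be $a_h$ and $b_h$ rounded down to integer powers of $e^\delta$. Call row $h$ *overdrawn* if $\bar a_h\ge e^\theta\,\bar b_h$. Its *weight* is
$$\lambda_h=\begin{cases}\bar a_h^{\,k}\big/\,\bar b_h^{\,k+1}&\text{if $h$ is overdrawn,}\\ 0&\text{otherwise.}\end{cases}$$

**Algorithm 1** Raising.

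```
1: Set z_j = θ/((n+1)W) for j = 0, ..., n
2: while z_0 < W do
3:     J = { j : (Pᵀλ)_j ≤ (Qᵀλ)_j }, for the current weights λ
4:     if J is empty then return the certificate λ
5:     Multiply z_j by exp(δ) for every j in J
6: return x = (z_1, ..., z_n)/z_0
```

We call one execution of lines 3–5 a *round*.

**LEMMA 3.** *Initially and after every round, $z_j\le3W^2$ for all $j$, and $a_h\le e^{3\theta}b_h$ and $a_h,b_h\le e^\Lambda$ for all $h$.*

PROOF. Initially $a_h\le1+\theta\le e^\theta b_h$, and the other claims are clear. We proceed by induction.

At the start of a round $z_0<W$, so the bound rows give $1+z_j\le\frac32(1+W^2)$. Thus $z_j\le2W^2$ before the round and $z_j\le 3W^2$ after it. This gives $a_h,b_h\le e^\Lambda$.

To bound the ratios, consider the potential
$$\Psi=\sum_h (a_h/b_h)^k .$$
Carry out the round continuously, multiplying the variables in $J$ by $e^s$ as $s$ goes from $0$ to $\delta$. Keep $\bar a,\bar b,\lambda$ at their values from the start of the round. Throughout the round,
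$$\bar a_h\le a_h\le e^{2\delta}\bar a_h,\qquad \bar b_h\le b_h\le e^{2\delta}\bar b_h .$$
With primes denoting derivatives in $s$, row $h$ contributes to $\Psi'$ the amount
$$k\,\frac{a_h^{k-1}}{b_h^{k}}\,a_h'\;-\;k\,\frac{a_h^{k}}{b_h^{k+1}}\,b_h', \tag{2}$$
where $a_h'=\sum_{j\in J}P_{hj}z_j\ge0$ and $b_h'=\sum_{j\in J}Q_{hj}z_j\ge0$.

*Overdrawn rows.* Let $\mu=e^{-2(k+1)\delta}$. Since $\theta=4k\delta$, we also have $\mu=e^{2(k-1)\delta-\theta}$. For an overdrawn row,
$$\frac{a_h^{k-1}}{b_h^k}\le e^{2(k-1)\delta}\,\frac{\bar b_h}{\bar a_h}\,\lambda_h\le\mu\lambda_h,\qquad \frac{a_h^k}{b_h^{k+1}}\ge\mu\lambda_h .$$
Hence these rows together contribute at most
$$k\mu\sum_h\lambda_h(a_h'-b_h')=k\mu\sum_{j\in J}z_j\big((P^\top\lambda)_j-(Q^\top\lambda)_j\big)\le0,$$
by the choice of $J$.

*Other rows.* Here $(a_h/b_h)^k\le T$ throughout the round, where $T=e^{k(\theta+2\delta)}$. So (2) is at most $kT(\ln a_h)'$. The quantity $\ln a_h$ never decreases and stays in $[0,\Lambda]$. Over all rounds so far, these contributions therefore add up to at most $kT\Lambda$ per row.

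Initially $\Psi\le rT$. By (1), we now have
$$\Psi\le rT(1+k\Lambda)\le Te^{k\theta}.$$
Taking $k$th roots gives $a_h/b_h\le e^{2\theta+2\delta}\le e^{3\theta}$. □

Next we bound the running time.

**LEMMA 4.** *Each $z_j$ and each $\lambda_h$ changes $O(K)$ times. Algorithm 1 can be implemented with $O(NK)$ operations.*

PROOF. Each of $z_j$, $\bar a_h$, $\bar b_h$ changes only by increasing by a factor $e^\delta$. By Lemma 3, its logarithm stays in an interval of length $O(\log(NW/\epsilon))$. Since $1/\delta=16k/\epsilon$, it changes $O(K)$ times. The weight $\lambda_h$ changes only when $\bar a_h$ or $\bar b_h$ does.

We maintain $a$, $b$, the vector $(P-Q)^\top\lambda$, and the set $J$. Raising $z_j$ takes time proportional to the size of column $j$. Changing $\lambda_h$ takes time proportional to the size of row $h$. The weights are powers of $e^\delta$ with exponents $O(k^2+\Lambda/\delta)=O(K)$ in absolute value, so they can be read from a table. Every round but the last raises some variable, so there is no other work to account for. □

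**THEOREM 5.** *Given a system of size $N$ with coefficients at most $W$, Algorithm 1 uses $O(NK)$ operations. It returns either an $(\epsilon,1/W)$-feasible point in $[0,2W]^n$, or a certificate that the system has no solution in $[0,W]^n$.*

PROOF. Suppose it stops at line 4. Then $\lambda\ge0$ and every coordinate of $(P-Q)^\top\lambda$ is positive. A solution $x\in[0,W]^n$ would give $z=(1,x)$ with $(P-Q)z\le0$. But $\lambda^\top(P-Q)z>0$, a contradiction.

Otherwise $z_0\ge W$, and Lemma 3 gives
$$1+z_0\,\mathsf{out}_h(x)\le(1+\epsilon)\big(1+z_0\,\mathsf{in}_h(x)\big).$$
Dividing by $z_0$ yields $\mathsf{out}_h(x)\le(1+\epsilon)\mathsf{in}_h(x)+\epsilon/W$. The same calculation for the bound rows yields $x_j\le2W$. □

## 4. RECONSTRUCTION

In allocation problems there are many more variables than constraints, and we would like not to store $x$. This is possible because the decision to raise a variable depends only on the weights of its own rows.

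Declare any set of rows to be *stored*. The *record* of a stored row lists the rounds in which its weight changes, together with the new weights. The *plan* consists of these records and the list of rounds in which $z_0$ is raised.

Call a set $X$ of original variables *closed* if every row containing a variable of $X$ either is stored or contains no original variable outside $X$. The bound rows never need to be stored. If all original rows are stored, then every single variable forms a closed set.

**THEOREM 6.** *The plan has $O(K)$ numbers for each stored row and $O(K)$ further numbers. Let $X$ be closed, and let $N_X$ be $|X|$ plus the number of nonzero coefficients of its variables. Then the coordinates in $X$ of the point returned by Algorithm 1 can be recomputed with $O(N_XK\log N)$ operations. Apart from the parameters of the algorithm, this uses only the plan, the coefficients of $X$, and the constant terms of the unstored rows meeting $X$.*

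PROOF. The size bound follows from Lemma 4.

To reconstruct, merge by round number the list for $z_0$ and the records of the stored rows that meet $X$. Then replay Algorithm 1 on the variables of $X$ alone. The weights of stored rows come from their records. The weights of the other rows meeting $X$ depend only on $z_0$ and the variables of $X$, so we compute them. By induction on rounds, the replay raises the same variables of $X$ as the original run. It ends when $z_0\ge W$.

If no variable of $X$ belongs to $J$, nothing relevant changes until the next entry of the merged list, and we skip to that entry. The accounting of Lemma 4, restricted to $X$, gives $O(N_XK)$ operations. Merging costs an additional factor $O(\log N)$. □

## 5. FROM RELATIVE ERROR TO FEASIBILITY

We now describe three situations in which the error of Theorem 5 can be removed or is harmless. The rescaling arguments are modeled on Theorem 8 of [2].

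### 5.1 Robust inputs

**COROLLARY 7.** *Suppose all nonzero coefficients lie in $[1/W,W]$.*

*(i) If the system has a solution in $[1/W,W]^n$, then an $(\epsilon,0)$-feasible point can be found with $O(NK)$ operations.*

*(ii) If it has an $\epsilon$-robust point in $[1/W,W]^n$, then an exact solution can be found with $O(NK)$ operations.*

PROOF. For (i), add the rows $1/W\le x_j$. Apply Theorem 5 with accuracy $\epsilon/3$ and bound $W'=12W^2/\epsilon$. The output has $x_j\ge1/(2W)$. So every left side that is not identically zero is at least $1/(2W^2)$, and $1/W'\le(\epsilon/6)\,\mathsf{out}_h(x)$. Therefore
$$\mathsf{out}_h(x)\le\frac{1+\epsilon/3}{1-\epsilon/6}\,\mathsf{in}_h(x)\le(1+\epsilon)\,\mathsf{in}_h(x).$$
For (ii), apply (i), with $2W$ in place of $W$, to the rows $(1+\epsilon)\mathsf{out}_h\le\mathsf{in}_h$. □

Part (ii) resembles the perceptron bound, with robustness in place of the margin. Unlike the Euclidean margin, robustness is unchanged when rows and variables are rescaled. The scaling enters only through $\log W$.

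### 5.2 Layered programs

Consider minimizing $w^\top x$ subject to a system with no constant terms on the right. Call the program *$D$-layered* if the variables have levels $\mathrm{lev}(j)\in\{1,\dots,D\}$ with the following property: every row has a variable on its right, and all variables on its right have higher level than all variables on its left.

Covering programs are 1-layered. Fractional facility location with soft capacities is 2-layered, since its rows are
$$1\le\sum_i x_{ij},\qquad x_{ij}\le y_i,\qquad \sum_j d_jx_{ij}\le u_iy_i .$$

**COROLLARY 8.** *Consider a $D$-layered program in which every $w_j$ and every nonzero coefficient lies in $[1/W,W]$. An exactly feasible solution of cost at most $(1+\epsilon)\,\mathrm{OPT}$ can be found with $\tilde O(ND^3/\epsilon^2)$ operations.*

PROOF. If all constant terms vanish, then $x=0$ is optimal. Otherwise $\mathrm{OPT}\ge W^{-3}$. Let $\beta=2nW^2$. The point $x_j=\beta^{\mathrm{lev}(j)}$ is feasible, so $\mathrm{OPT}$ and the entries of an optimal solution are at most $\beta^{D+1}$.

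Let $\epsilon'=\epsilon/(8D)$ and $\tau=\epsilon/(100W^3\beta^{D+1})$. Add the row $w^\top x\le V$ and apply Theorem 5 with accuracy $\epsilon'$ and bound $1/\tau$. Binary search gives an $(\epsilon',\tau)$-feasible $x$ for some $V\le(1+\epsilon')\,\mathrm{OPT}$. Set
$$x_j'=(1+\epsilon')^{\mathrm{lev}(j)}\big(x_j+\tau\beta^{\mathrm{lev}(j)}\big).$$
If $l$ is the lowest level on the right of row $h$, then
$$\mathsf{out}_h(x')\le(1+\epsilon')^{l-1}\big(\mathsf{out}_h(x)+nW\tau\beta^{l-1}\big)\le(1+\epsilon')^{l}\big(\mathsf{in}_h(x)+\tau\beta^l/W\big)\le\mathsf{in}_h(x').$$
Finally, $w^\top x'\le(1+\epsilon')^{D+2}\,\mathrm{OPT}+2\tau\beta^{D+1}\le(1+\epsilon)\,\mathrm{OPT}$. □

### 5.3 Allocation with share constraints

Each impression $i$ has supply $s_i$. Each contract $c$ has a bucket $\mathrm{imp}(c)$, a demand $d^c$, and a value $w^c$ per impression. An allocation $y\ge0$ must respect the supplies, and the amount $Y^c=\sum_{i\in\mathrm{imp}(c)}y_i^c$ delivered to $c$ must be at most $d^c$.

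In addition, each contract lists *segments* $S\subseteq\mathrm{imp}(c)$, which may overlap, and requires
$$\alpha_SY^c\le\sum_{i\in S}y_i^c\le\beta_SY^c .$$
The goal is to maximize $\sum_cw^cY^c$. Let $N_i$ be the number of buckets and segments containing $i$, and let $N=\sum_iN_i$.

**COROLLARY 9.** *Suppose the data lie in $[1/W,W]$, except that $\alpha_S$ may be zero. With $\tilde O(N/\epsilon^2)$ operations we can find an allocation that respects supplies and demands exactly, meets every share within a factor $1+\epsilon$, and has value at least $(1-\epsilon)\,\mathrm{OPT}-1/W$. It has a plan with $\tilde O(\epsilon^{-2})$ numbers per contract and per segment. The allocation of impression $i$ can be reconstructed with $\tilde O(N_i/\epsilon^2)$ operations.*

PROOF. Introduce a variable $T^c$ with the rows $T^c\le\sum_iy_i^c$ and $\sum_iy_i^c\le T^c$. Write the demand and share rows with $T^c$ in place of $Y^c$. Add the supply rows and the row $V\le\sum_cw^cT^c$.

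Apply Theorem 5 with accuracy $\epsilon'=\epsilon/20$ and bound $W'=(NW/\epsilon)^{10}$. If $V=1/W$ is certified infeasible, return $y=0$. Otherwise binary search gives an $(\epsilon',1/W')$-feasible point for some $V\ge\mathrm{OPT}/(1+\epsilon')$.

Every nontrivial row has a side that is at least $1/W$ or at least $T^c/W$, where $c$ is its contract. Cancel the contracts with $T^c<1/\sqrt{W'}$; this loses at most $1/W$ in $\sum_c w^cT^c$. In the rows of the other contracts, and in the supply and value rows, the additive error is at most $\epsilon'$ times such a side. These rows therefore hold within a factor $1+3\epsilon'$.

It follows that the shares hold within $(1+3\epsilon')^2\le1+\epsilon$. Dividing $y$ by $(1+3\epsilon')^2$ restores the supplies and demands and leaves the shares unchanged. The total multiplicative loss in value is at most $(1+\epsilon')(1+3\epsilon')^4\le1/(1-\epsilon)$.

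For the plan, store all rows except the supply and bound rows, and one bit per contract for cancellation. The variables of a single impression form a closed set, so Theorem 6 applies. □

## 6. FLOWS WITH SIDE CONSTRAINTS

Theorem 5 allows flow to grow by a factor $1+\epsilon$ at every node, and this error compounds along long paths. To keep conservation exact, we move along circulations instead of raising single variables. The process is no longer monotone, so we add a logarithmic barrier to the ratio potential.

We are given a network with $m$ arcs whose demands, capacities, and costs are integers of absolute value at most $W$. We are also given a system of size $N$ on the arc flows, and a target cost $F$. We may assume $|F|\le mW^2$. Let $M=m+N$. Throughout this section, $W\le M^{O(1)}$ and $\epsilon\ge1/M$.

We use two known results. The first is that a feasible flow in a network with $O(M)$ arcs and polynomially bounded integer data can be found deterministically in $M^{1+o(1)}$ time [6]. The second is the dynamic min-ratio cycle data structure. Below, $|\Delta|$ denotes the entrywise absolute value.

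**FACT 10** ([9, Section 3]). *There are $\gamma=M^{o(1)}$ and a deterministic data structure with the following properties. It holds a graph with $O(M)$ arcs, a flow $x$, costs, gradients $\tilde g$, lengths $\tilde\ell>0$, and parameters $q,\eta>0$. All these numbers, and the reciprocals of $\tilde\ell,q,\eta$, are quasipolynomially bounded. After $M^{1+o(1)}$ initialization, it supports the following in amortized time $M^{o(1)}$.*

- *Update the length and gradient of an arc, read the flow on an arc, or read the total cost.*
- *Step: either certify that no nonzero circulation $\Delta$ has $\tilde g^\top\Delta\le-\gamma q\,\tilde\ell^\top|\Delta|$, or add to $x$ a circulation $\Delta$ with $\tilde g^\top\Delta=-q\eta$ and $\tilde\ell^\top|\Delta|\le\eta$.*

*After a step it reports $M^{o(1)}$ arcs, amortized. On every unreported arc, $\tilde\ell_ex_e$ has changed by at most $\eta$ since the arc was last reported or updated.*

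### 6.1 The potential

Find a flow $f^0$ that meets the demands and capacities. If there is none, we are done.

Remove the capacities in the usual way. An arc $e=(u,v)$ becomes a new node with demand $\mathrm{cap}(e)$, and the demand of $v$ is lowered by $\mathrm{cap}(e)$. The new node has an arc from $u$, which carries $f_e$ and inherits the cost of $e$. It also has a free arc from $v$, which carries $\mathrm{cap}(e)-f_e$.

Add a disjoint cycle of length two with total cost $U=40mW^3$. Its flow $s$ will serve as an artificial slack. Let $w$ be the cost vector of the new network.

Fix $\tau=(mW)^{-C}$ for a sufficiently large constant $C$. We work with the vector $x$ obtained by adding $\tau$ to the flow on every arc, and write $x_s=s+\tau$. We impose the rows
$$\tau+\mathsf{out}_h(x)\le2mW\tau+\mathsf{in}_h(x)+x_s,\qquad \tau\le x_e,\qquad x_e\le R=3mW^2. \tag{3}$$
The starting point $x^0$ corresponds to $f^0$ with $s=2mW^2$. It satisfies (3).

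Let $F^*=F+\tau\sum_ew_e$. Suppose some flow of cost at most $F$ satisfies all the original constraints. With $s=0$, it gives a point $x^*$ such that $x^*$ satisfies (3), $x^*-x^0$ is a circulation, and $w^\top x^*\le F^*$. Call any such point a *witness*.

Write the rows of (3) as $a_h(x)\le b_h(x)$, and call the functions $a_h,b_h$ *sides*. Give each side $L$ a weight $\omega_L$ equal to the number of variable occurrences in its row. There is one exception: the side $x_e$ of the row $\tau\le x_e$ gets weight equal to the number of sides containing $x_e$. Then $\Omega=\sum_L\omega_L=O(M)$.

Let $R'=M^{O(1)}$ bound all sides on the box $0\le x_e\le4R$. With $\theta=\epsilon/4$ and an integer $k$ chosen below, define
$$t_h=\big(e^{-2\theta}a_h/b_h\big)^k,\qquad B(x)=\sum_L\omega_L\ln\frac{R'}{L(x)}+\sum_ht_h .$$

The algorithm runs in phases. A phase has a parameter $G$, starts with $w^\top x-F^*\le G$, and decreases
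$$\Phi(x)=8\Omega\,w^\top x/G+B(x)$$
until $w^\top x-F^*\le G/2$. Then $G$ is halved. After at most $\nu=O(\log M)$ phases we have $w^\top x\le F^*+\tau$.

We will maintain the invariant
$$B(x)\le B_{\max}:=\Omega\ln(R'/\tau)+\Omega+8\Omega\nu=O(M\log M).$$
Choose $k=O(\theta^{-1}\log M)$ with $k\ge3/\theta$ and $e^{\theta k}\ge4k+B_{\max}$. On the box, the invariant implies $t_h\le B_{\max}$, and hence
$$a_h\le e^{3\theta}b_h\le(1+\epsilon)\,b_h. \tag{4}$$

For a side $L$ of row $h$, write $t_L=t_h$. Let $\sigma_L=1$ if $L=a_h$ and $\sigma_L=-1$ if $L=b_h$. The gradient of $\Phi$ and the lengths we use are
$$g=\frac{8\Omega}{G}\,w+\sum_L(\sigma_Lkt_L-\omega_L)\frac{\nabla L}{L},\qquad \ell=\sum_L(kt_L+\omega_L)\frac{\nabla L}L . \tag{5}$$

Although $\Phi$ is not convex, it decreases in the direction of any witness. Let $\kappa=\Omega/(kB_{\max})$, and note that $\kappa\le1/k\le\theta/3$.

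**LEMMA 11.** *Let $x>0$ lie in the box, with $B(x)\le B_{\max}$ and $w^\top x-F^*>G/2$. If $x^*$ is a witness, then $\Delta=x^*-x$ satisfies $g^\top\Delta<-\kappa\,\ell^\top|\Delta|$.*

PROOF. Let $r_L=L(x^*)/L(x)$. Then $\nabla L^\top\Delta/L=r_L-1$. Since the coefficients of $L$ are nonnegative, $\nabla L^\top|\Delta|/L\le r_L+1$. Also $w^\top\Delta<-G/2$. Hence
$$g^\top\Delta+\kappa\,\ell^\top|\Delta|<-4\Omega+\sum_L\omega_L\big(1+\kappa-(1-\kappa)r_L\big)+k\sum_ht_h\big((1+\kappa)r_{a_h}-(1-\kappa)r_{b_h}+2\kappa\big).$$

Let $\rho_h=a_h(x)/b_h(x)$. Since $x^*$ satisfies row $h$, we have $r_{a_h}\le r_{b_h}/\rho_h$.

If $\rho_h\ge e^\theta$, then $(1+\kappa)r_{a_h}\le(1-\kappa)r_{b_h}$, because $\kappa\le\theta/3$.

If $\rho_h<e^\theta$, then
$$kt_h(1+\kappa)\,r_{a_h}\le2k\,e^{-2\theta k}\rho_h^{k-1}\,r_{b_h}\le2k\,e^{-\theta k}\,r_{b_h}\le r_{b_h}/2 .$$
This is absorbed by the term $-\omega_{b_h}(1-\kappa)r_{b_h}$ of the first sum.

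What remains is at most $-4\Omega+2\Omega+2\kappa kB_{\max}=0$. □

### 6.2 Maintaining the sides

We cannot afford to recompute (5) after every step, so we keep estimates. Set $q=\kappa/(4\gamma)$ and $\eta=q/(100k)$.

We keep an estimate $\bar x$ of $x$, the exact values $L(\bar x)$, and an estimate $\tilde L$ of each side. All are exact at the start of a phase. The data structure holds the vectors $\tilde g,\tilde\ell$ given by (5) with every side, including those inside $t_h$, replaced by its estimate. After each step we apply the following rules until neither applies, handling the reported arcs first.

- When an arc $e$ is reported or updated, read $x_e$. If $|\ln(x_e/\bar x_e)|>\eta$, *reset* $\bar x_e$ to $x_e$.
- If $|\ln(L(\bar x)/\tilde L)|>7\eta$, *refresh* $\tilde L$ to $L(\bar x)$ and update all arcs in the row of $L$.

**LEMMA 12.** *Throughout each step, $|g-\tilde g|\le(q/2)\tilde\ell$ and $\ell\ge\tilde\ell/2$ entrywise. The rules take amortized time $M^{o(1)}$ per step.*

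PROOF. We show by induction that $|\ln(L(x)/\tilde L)|\le10\eta$ before each step.

A step satisfies $\sum_L\omega_L|\nabla L^\top\Delta|/\tilde L\le\tilde\ell^\top|\Delta|\le\eta$. Therefore
$$\sum_L\omega_L\,\big|\ln L(x+\Delta)-\ln L(x)\big|\le2\eta, \tag{6}$$
and the estimates are accurate within $12\eta$ during the step.

The length $\tilde\ell_e$ is at least the reciprocal of the estimate of the side $x_e$. So, as long as $e$ is neither reported nor updated, $\ln x_e$ moves by at most $2\eta$. Once the reported arcs are handled, we have $|\ln(x_e/\bar x_e)|\le3\eta$ for all $e$. Since the sides have nonnegative coefficients, $|\ln(L(x)/L(\bar x))|\le3\eta$ as well. The refresh rule now restores the bound $10\eta$.

Each term $\omega_L\nabla L/L$ or $kt_L\nabla L/L$ in (5) is a fixed nonnegative vector times a product of at most $2k+1$ sides and their reciprocals. Its relative error is thus at most $e^{36k\eta}-1\le50k\eta=q/2$. This proves the first claim.

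For the time, a reset of $\bar x_e$ or a refresh of $\tilde L$ costs $O(\omega_L)$ operations and data structure calls, where $L$ is the side $x_e$ in the case of a reset. Between consecutive resets, $\ln x_e$ changes by at least $\eta$. Between consecutive refreshes, $\ln L(x)$ changes by at least $7\eta-6\eta=\eta$. By (6), the total is $O(1)$ calls per step, in addition to those for the reported arcs. □

**THEOREM 13.** *Consider a network with $m$ arcs and integer data bounded by $W$, side constraints of size $N$ with coefficients at most $W$, and a target $F$. Let $M=m+N$, and suppose $W\le M^{O(1)}$ and $1/M\le\epsilon\le1/2$. A deterministic algorithm with $M^{1+o(1)}\epsilon^{-3}$ operations does one of the following.*

*(i) It returns a flow that meets the demands and capacities exactly, costs at most $F+1/W$, and is $(\epsilon,1/W)$-feasible for the side constraints.*

*(ii) It correctly reports that no flow of cost at most $F$ satisfies all the constraints exactly.*

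PROOF. In each phase we initialize the data structure and take steps until $w^\top x-F^*\le G/2$.

*Failure of a step.* If a witness exists, Lemmas 11 and 12 give a nonzero circulation with
$$\tilde g^\top\Delta\le-(\kappa/2-q/2)\,\tilde\ell^\top|\Delta|\le-\gamma q\,\tilde\ell^\top|\Delta| .$$
So if the data structure certifies that there is no such circulation, we report (ii).

*Progress.* By Lemma 12, a successful step changes $\Phi$ by at most $-q\eta+(q/2)\eta=-q\eta/2$. By (4) and (6), it keeps $x$ positive and inside the box.

By (5), the vector $\tilde g-8\Omega w/G$ is bounded entrywise by $\tilde\ell$. So a step changes the cost term of $\Phi$ by at most $q\eta+\eta\le1$. Within a phase, the cost term therefore never falls more than $4\Omega+1\le8\Omega$ below its initial value. Since $\Phi$ decreases, $B$ grows by at most $8\Omega$ per phase. As $B(x^0)\le\Omega\ln(R'/\tau)+\Omega$, the invariant holds.

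Since $B\ge0$, a phase has $O(B_{\max}/(q\eta))=M^{1+o(1)}\epsilon^{-3}$ steps. Lemma 12 gives the running time.

*The output.* At the end, subtract $\tau$ from $x$ to obtain $f$ and $s$. The flow $f$ meets the demands, and $-\tau\le f_e\le\mathrm{cap}(e)+\tau$. Moreover $s\ge-\tau$ and $\mathrm{cost}(f)+Us\le F+\tau$. It follows that
$$\mathrm{cost}(f)\le F+(U+1)\tau,\qquad s\le4mW^2/U=1/(10W).$$

To remove the violations, decompose $f^0-f$ into cycles that agree with it in sign. For each violated arc, select from the cycles through it a total weight equal to the violation. Add to $f$ each cycle with the largest weight selected from it. The result lies between $f$ and $f^0$ on every arc, is feasible, and is within $m\tau$ of $f$ on every arc.

Such a feasible flow therefore exists. We find one within $(m+1)\tau$ of $f$ by one call to [6], restricting each arc to an interval around $f_e$ whose endpoints are multiples of $\tau$.

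By (3) and (4), this flow satisfies
$$\mathsf{out}_h\le(1+\epsilon)\,\mathsf{in}_h+\frac{3}{20W}+\tau\,(mW)^{O(1)},$$
and its cost is at most $F+\tau(mW)^{O(1)}$. The exponents do not depend on $C$, so a large enough $C$ gives (i). □

## 7. DEPENDENCE ON THE RANGE

Algorithms for packing and covering need no bound on the range of the solution. With arbitrary signs, removing this dependence runs into a known problem. The exponential encoding below follows Schewe [16].

**THEOREM 14.** *Suppose $W$ and all nonzero coefficients are powers of two, given by their exponents. If one can distinguish in polynomial time between systems with a solution in $[0,W]^n$ and systems with no $(1/2,1/W)$-feasible point, then mean-payoff games can be solved in polynomial time.*

PROOF. Mean-payoff games reduce in polynomial time to the max-atom problem [5]. An instance consists of constraints $u_i\le\max(u_j,u_l)+o$ on $n$ integer variables, with integer offsets $o$.

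Let $D$ be the sum of the absolute values of the offsets. Set $\beta=8^n$ and $W=\beta^{D+1}$. Form the rows $1\le x_i$ for each variable and $x_i\le\beta^ox_j+\beta^ox_l$ for each constraint.

Suppose the instance has a solution. Fixing a maximizer in each constraint leaves a system of difference constraints, which has an integer solution in $[0,D]^n$. Then $x_i=\beta^{u_i}$ solves our system.

Conversely, let $x$ be $(1/2,1/W)$-feasible. Then $x_i\ge1/2$, and so $x_i\le6\beta^o\max(x_j,x_l)$. The numbers $\log_\beta x_i$ thus satisfy the constraints with every offset increased by $\log_\beta6<1/n$. Fix a maximizer in each constraint. In the resulting difference system, every simple cycle has original weight greater than $-1$, and hence at least $0$. So the original instance has an integer solution. □

## 8. CONCLUSIONS

We showed that monotone raising, relative error, and per-constraint storage extend from bipartite allocation to arbitrary linear systems of bounded range, in nearly linear time for fixed $\epsilon$. We also showed that such systems can be attached to a min-cost flow problem without giving up exact conservation.

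Several questions remain. Algorithm 1 has small total work, but we have only bounded its number of rounds by $O(nK)$. Is there a version with polylogarithmically many rounds for polynomial $W$, as there is for packing and covering? Can the factor $\epsilon^{-2}$ be improved? Does the flow of Theorem 13 admit a plan like that of Theorem 6?
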